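# The Exact Computation and Communication Complexity of Parallel Stochastic Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel stochastic optimization can save communication through larger batches, local steps, stale gradients or gossip. We show that, in the worst case over objectives whose curvature is bounded above, a good choice of batches is all that is needed. For every finite communication pattern we determine the minimax error over all randomized algorithms exactly, both under the Polyak–Łojasiewicz (P-L) condition and for finding stationary points. SGD with dynamic batch sizes attains it.

Under the P-L condition with condition number $\kappa$, it follows that $N$ workers need $\log_{\kappa/(\kappa-1)}N+O(1)$ rounds to come within a factor $1+\delta$ of perfect linear speedup. Equally spaced rounds cost asymptotically $1+1/\delta$ times as many, whatever the algorithm. For the smaller class of objectives with Lipschitz gradient, our formula for stationary points holds on every pattern with $n$ oracle calls up to a factor $O(\log n/\log\log n)$, and this factor is sharp.

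## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^m} f(x), \tag{1}$$
where $f$ is accessible only through a stochastic first-order oracle (SFO). We write $f^*=\inf f$ and suppose that $f(0)-f^*\le\Delta$. The constants $\Delta,L,\sigma>0$ are known.

**Assumption 1.**

1. **Upper smoothness:** There is a measurable vector field $\nabla f$ such that
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\quad\text{for all }x,y. \tag{2}$$
2. **Bounded variance:** A call at $x$ draws a fresh independent sample $\zeta$ and returns $G(x;\zeta)$, where $\mathbb E\,G(x;\zeta)=\nabla f(x)$ and $\mathbb E\|G(x;\zeta)-\nabla f(x)\|^2\le\sigma^2$.

The vector in (2) is the gradient wherever $f$ is differentiable. Inequality (2) holds when the gradient is $L$-Lipschitz, and it is the only consequence of smoothness used in the standard analyses of SGD (Ghadimi & Lan, 2013; Karimi et al., 2016). For $C^2$ functions it says that $\nabla^2f\preceq LI$. It also allows concave kinks, as in a minimum of smooth functions.

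Suppose that $N$ workers make $T$ calls each. Yu & Jin (2019) showed that exponentially growing batches give error $O(1/(NT))$ in $O(\log T)$ communication rounds under the P-L condition. For general smooth objectives they obtained squared gradient norm $O(1/\sqrt{NT})$ in $O(\sqrt{NT}\log(T/N))$ rounds. Both results needed less communication than the guarantees then known for local SGD (Stich, 2018; Yu et al., 2018). A comparison of upper bounds, however, cannot tell which approach is better.

Later lower bounds settled several rates. Arjevani et al. (2023) treated sequential non-convex optimization, and Yue et al. (2023) and Masiha et al. (2026) treated sequential P-L optimization. For intermittent communication and convex objectives, Woodworth et al. (2021) showed that the better of a minibatch method and a single-worker method is optimal up to a factor $\log^2N$. Woodworth (2021) gave a non-convex counterpart. Tyurin & Richtárik (2023; 2024) obtained rates for asynchronous and decentralized systems. Woodworth et al. (2018) proposed a model covering all communication patterns, with lower bounds that depend only on a pattern's size and depth.

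Exact answers are rarer. Drori (2017) found the exact complexity of noiseless smooth convex minimization. Grimmer & Shen (2026) found the exact worst case of one algorithm, SGD, on smooth convex problems. These works leave two questions open: *Can any use of a given communication pattern improve on well-chosen batches, even by a small constant factor?* And *exactly how much communication do dynamic batch sizes save?*

We use the model of Woodworth et al. (2018). A **pattern** $\mathcal G=(V,\prec)$ is a set of $n\ge1$ oracle calls with a strict partial order. The query $x_v$ may be any measurable function of a shared random seed and the replies at the calls $u\prec v$. The output $\hat x$ may depend on all replies. Messages and local computation are unrestricted. The **minimax risk** is the supremum over $m$ of the best worst-case expected error in dimension $m$.

A **batch chain** is a sequence of nonempty sets $A_1,\dots,A_k\subseteq V$, with $k\ge0$, such that every call in $A_j$ precedes every call in $A_{j+1}$. Let $\mathcal B(\mathcal G)$ be the set of size sequences $(b_1,\dots,b_k)$ of batch chains.

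**Our Contributions:** Theorems 1 and 2 give the minimax risk of every pattern, under the P-L condition and for general objectives respectively, as an explicit optimum over $\mathcal B(\mathcal G)$. Both are equalities at every finite $n$. Under Assumption 1, therefore, model averaging, momentum and stale gradients give no worst-case gain over the best batch chain. Corollaries 1–3 solve the optimization for $N$ workers that may take local steps. Theorem 3 determines how far the answer can change when the gradient is $L$-Lipschitz.

The lower bounds use a new hard instance, a tree of nearly quadratic functions in which the noise samples that a worker has seen select its branch. Workers that have not communicated enter different branches, and their progress cannot be added.

## 2. Non-Convex Minimization Under the P-L Condition

**Assumption 2.** For some $0<\mu<L$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

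Put $\kappa=L/\mu$ and define
$$\varphi(b,\varepsilon)=\frac{b\varepsilon}{b\varepsilon+\sigma^2},\qquad \Psi_b(D)=D\Big(1-\frac{\varphi(b,2\mu D)}{\kappa}\Big).$$

> **Algorithm 1: SGD on a batch chain**
>
> **Input:** a batch chain $A_1,\dots,A_k$ and numbers $\varepsilon_1,\dots,\varepsilon_k>0$. Set $x_0=0$.
>
> **For** $j=1,\dots,k$:
> 1. Every call in $A_j$ queries $x_{j-1}$. Let $\bar g_j$ be the average reply.
> 2. Set $x_j=x_{j-1}-L^{-1}\varphi(|A_j|,\varepsilon_j)\,\bar g_j$.

Each call in $A_j$ can compute $x_{j-1}$ from the replies that precede it. Calls outside the chain are ignored. This is parallel SGD with dynamic batch sizes, with the step size that McCandlish et al. (2018) derived from a quadratic model. Its analysis is standard.

**Lemma 1.** *Under Assumption 1, with $\varphi_j=\varphi(|A_j|,\varepsilon_j)$,*
$$2L\,\mathbb E[f(x_{j-1})-f(x_j)]\ge\varphi_j(2-\varphi_j)\big(\mathbb E\|\nabla f(x_{j-1})\|^2-\varepsilon_j\big)+\varepsilon_j\varphi_j .$$

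*Proof.* By (2), the left side is at least $\varphi_j(2-\varphi_j)\mathbb E\|\nabla f(x_{j-1})\|^2-\varphi_j^2\sigma^2/|A_j|$. Now substitute $\varphi_j^2\sigma^2/|A_j|=\varepsilon_j\varphi_j(1-\varphi_j)$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, the minimax value of $\mathbb E f(\hat x)-f^*$ on any pattern $\mathcal G$ equals*
$$\min_{(b_1,\dots,b_k)\in\mathcal B(\mathcal G)}\ \Psi_{b_k}\circ\cdots\circ\Psi_{b_1}(\Delta). \tag{3}$$
*Algorithm 1 attains it.*

*Proof.* Take a minimizing chain. Put $D_0=\Delta$, $D_j=\Psi_{b_j}(D_{j-1})$ and $\varepsilon_j=2\mu D_{j-1}$. Lemma 1 and Assumption 2 give
$$\mathbb Ef(x_j)-f^*-D_j\le\Big(1-\frac{\varphi_j(2-\varphi_j)}\kappa\Big)\big(\mathbb Ef(x_{j-1})-f^*-D_{j-1}\big).$$
The first factor on the right is positive, so $\mathbb Ef(x_k)-f^*\le D_k$ by induction. The lower bound is proved in Supplement 5.2. ∎

**Remark 1.** The hard objectives in Theorem 1 are minima of finitely many smooth functions. At a kink, the P-L inequality holds for the gradient of every active piece. If $f$ must also be differentiable everywhere, (3) remains an upper bound, but we do not claim equality.

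Now consider $N$ workers and $R$ rounds, with $K_r$ calls per worker in round $r$ and $\sum_rK_r\le T$. A call sees all earlier rounds and the earlier calls of its own worker. Arbitrary local steps are thus allowed.

It is convenient to track the noise scale $s=\sigma^2/(2\mu D)$. Direct substitution shows that $\Psi_b$ sends $s$ to $s+t$, where
$$\frac1t=\frac\kappa b+\frac{\kappa-1}s. \tag{4}$$

**Corollary 1.** *For this pattern the minimax risk is $D_R$, where $D_0=\Delta$ and*
$$D_r=\min\{\Psi_{NK_r}(D_{r-1}),\ \Psi_1^{\circ K_r}(D_{r-1})\}.$$
*Each round is therefore best used either for one step with all $NK_r$ samples (a batch round) or for $K_r$ steps by one worker (a local round).*

*Proof.* In (4), $t$ is increasing in $s$ and $b$, and subadditive in $b$. Hence enlarging a batch, or splitting it into consecutive batches, never hurts. Split every batch at the ends of rounds. A round that then contains one batch uses at most $NK_r$ calls. If it contains several, they all belong to one worker, because calls of different workers in that round are incomparable. Split these batches into single calls. ∎

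By (4), $t\le b/\kappa$. So even with unlimited communication, the risk is at least $(1-o(1))\kappa\sigma^2/(2\mu NT)$ as $NT\to\infty$. We next count the rounds needed to approach this value.

**Corollary 2.** *Fix $L,\mu,\sigma,\Delta$ and $\delta>0$, and put $\rho=\kappa/(\kappa-1)$. Let $N\to\infty$ with $T\ge N$. The least number of rounds with which some algorithm has risk at most $(1+\delta)\kappa\sigma^2/(2\mu NT)$ is*

- *$\log_\rho N+O(1)$ if the round lengths are free;*
- *$(1+1/\delta)\log_\rho N+O(\log\log N)$ if all rounds have the same length.*

*Proof.* The noise scale must grow from a constant $s_0$ to $s^*=NT/(\kappa(1+\delta))$. By (4) and Corollary 1, a round of length $K$ sends $s$ to at most
$$\min\{\rho s+K/\kappa,\ s+NK/\kappa\}. \tag{5}$$
A local round increases $s$ by $\Omega(K)$. For a batch round, (4) gives $t/s=(\rho-1)(1-\kappa t/b)$. This identity and concavity of the logarithm give
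$$b=\kappa t+(\kappa-1)\frac{bt}s,\qquad 1\le\frac{\kappa t}b+\log_\rho\frac{s+t}s. \tag{6}$$

*Free lengths.* By (5), $s^*\le\rho^R(s_0+T/\kappa)$, which is the lower bound.

For the upper bound, fix a small $\theta>0$ and start with a local round of length $\lceil\theta T\rceil$. Then use batch rounds with $K=\lceil\theta\sqrt{ss^*}/N\rceil$ until $s\ge s^*$. Since $s+t\le\rho s$, these rounds satisfy $\sum t/\sqrt s=O(\sqrt{s^*})$ and $\sum t/s=O(\log N)$.

Summing the first part of (6) shows that they use at most $\kappa s^*+O(\theta s^*)+O(N\log N)$ calls. The first implied constant depends only on $\kappa$, so the schedule fits the budget when $\theta$ is small. Summing the second part shows that it has $\log_\rho N+O(1)$ rounds.

*Equal lengths.* Let $K=\lfloor T/R\rfloor$ and $b=NK$. We already know that $R\to\infty$, so $s_0<b<s^*$ for large $N$. By (5), the first round $j$ after which $s\ge b$ satisfies $j\ge\log_\rho N-O(1)$. Also by (5), $s^*\le b+(R-j+1)b/\kappa$. Thus $R/(1+\delta)\le R-j+1+\kappa$, which is the lower bound.

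Conversely, use one local round and then batch rounds. By (6), the target is reached within
$$\kappa s^*/b+\log_\rho(s^*/K)+O(1)$$
rounds. For $R=O(\log N)$ this equals $R/(1+\delta)+\log_\rho N+O(\log R)$. It is at most $R$ for a value of $R$ of the stated form. ∎

**Remark 2.** In the free schedule the batch size is proportional to $\sqrt s$, as McCandlish et al. (2018) proposed heuristically. While $s\ll s^*$, it grows by a factor close to $(1-1/\kappa)^{-1/2}$ per round. This supports the exponential growth used by Yu & Jin (2019). The saving over equal rounds lies entirely in the leading constant, which a comparison of rates would miss.

## 3. General Non-Convex Minimization

We now drop Assumption 2. Define
$$W(\varepsilon)=\max_{(b_1,\dots,b_k)\in\mathcal B(\mathcal G)}\sum_{j=1}^k\varphi(b_j,\varepsilon).$$
This function is continuous and increasing, so there is a unique $\varepsilon^*>0$ with
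$$\varepsilon^*\big(1+W(\varepsilon^*)\big)=2L\Delta. \tag{7}$$

**Theorem 2.** *Under Assumption 1, the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ on any pattern equals $\varepsilon^*$. The value is the same if $f$ is required to be $C^\infty$ with bounded Hessian and $\nabla^2f\preceq LI$.*

*Proof.* Run Algorithm 1 on a maximizing chain with every $\varepsilon_j=\varepsilon^*$. Minimizing (2) over $y$ gives $\|\nabla f(x_k)\|^2\le2L(f(x_k)-f^*)$. Summing Lemma 1 and using (7) therefore yields
$$\big(\mathbb E\|\nabla f(x_k)\|^2-\varepsilon^*\big)+\sum_{j=1}^k\varphi_j(2-\varphi_j)\big(\mathbb E\|\nabla f(x_{j-1})\|^2-\varepsilon^*\big)\le0.$$
Output an iterate with probability proportional to its weight in this sum. The lower bound is proved in Supplement 5.3. ∎

**Corollary 3.** *For $N$ workers and round lengths $K_1,\dots,K_R$,*
$$W(\varepsilon)=\sum_{r=1}^R\max\{\varphi(NK_r,\varepsilon),\ K_r\varphi(1,\varepsilon)\}. \tag{8}$$
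*Fix $N\ge2$ and $\nu>0$, and let $T\to\infty$ with $R=\lceil\nu\sqrt{2L\Delta NT}/\sigma\rceil$. With the best round lengths, the minimax risk is $(c+o(1))\,\sigma\sqrt{2L\Delta/(NT)}$. Here $c$ solves $c\nu\,\psi_N(c/\nu)=1$, where*
$$\psi_N(\beta)=\begin{cases}\beta/(1+\beta),&\beta\le\sqrt N-1,\\ \beta/N+(1-1/\sqrt N)^2,&\beta>\sqrt N-1.\end{cases}$$

*Proof.* The splitting argument of Corollary 1 gives (8).

Fix any $c>0$ and put $\varepsilon=c\sigma\sqrt{2L\Delta/(NT)}$ and $\beta_r=NK_r\varepsilon/\sigma^2$. When the full budget is used, the mean of the $\beta_r$ tends to $c/\nu$. The $r$th term of (8) is at most
$$\max\{\beta_r/(1+\beta_r),\ \beta_r/N\}\le\psi_N(\beta_r).$$
Since $\psi_N$ is concave, $W(\varepsilon)/R\le\psi_N(c/\nu)+o(1)$.

If $c/\nu\le\sqrt N-1$, equal rounds attain this bound. Otherwise it is attained by $R-1$ batch rounds with $\beta_r\to\sqrt N-1$ and one long local round. Finally, $\varepsilon R\to2L\Delta c\nu$, so $\varepsilon(1+W(\varepsilon))/(2L\Delta)$ tends to $c\nu\psi_N(c/\nu)$. This limit is strictly increasing in $c$, and (7) gives the result. ∎

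As $\nu$ grows, $c$ falls from $\sqrt N$ (no speedup) to $1$ (perfect speedup). The first branch of $\psi_N$ is the hyperbolic trade-off between steps and samples observed by McCandlish et al. (2018). The second is the regime in which communication is so scarce that one worker should proceed alone for part of the time.

Our last theorem concerns the smaller class of objectives with $L$-Lipschitz gradient. Let $t_n$ be the least integer $t$ with $t!\ge4n^2$, so that $t_n=\Theta(\log n/\log\log n)$.

**Theorem 3.** *Let $\varepsilon_{\rm Lip}$ be the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ over this class. There are absolute constants $c,C>0$ such that*
$$c\,\varepsilon^*/t_n\le\varepsilon_{\rm Lip}\le\varepsilon^*$$
*on every pattern. There are also patterns and parameters, with $n$ arbitrarily large, for which $\varepsilon_{\rm Lip}\le C\varepsilon^*/t_n$.*

*Proof.* See Supplement 5.4. ∎

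## 4. Conclusion

Under upper smoothness, the best use of any communication pattern is SGD on a batch chain. This gives the exact trade-off between computation and communication, and the saving from dynamic batch sizes.

The equalities are dimension-free statements, and the hard instances have very large dimension. We have not determined the exact constants for objectives with Lipschitz gradient, or for everywhere differentiable P-L objectives. By Theorem 3, the first of these problems cannot be solved on all patterns by rescaling (7).

## 5. Supplement

We treat the output as one more node $o$, preceded by all calls, with $x_o=\hat x$. Each lower bound is proved on average over a random instance, and hence holds for some fixed instance.

### 5.1 Basic Facts

The following is a version of the random rotation argument of Woodworth & Srebro (2016) and Carmon et al. (2020).

**Lemma 2.** *Fix $k$, $n$ and $\delta>0$, and let $m$ be large enough. Let $U$ be a uniformly random $m\times k$ matrix with orthonormal columns. Suppose that each reply is a fixed function of $(x,U^\top x,\zeta,Uh)$, where $h\in\mathbb R^k$ is a fixed function of $(x,U^\top x,\zeta)$. Then, for any algorithm on any pattern with $n$ calls, with probability at least $1-\delta$,*
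$$\operatorname{dist}\big(U^\top x_v,\ \operatorname{span}\{h_u:u\prec v\}\big)\le\delta\|x_v\|\quad\text{for all }v\in V\cup\{o\}. \tag{9}$$

*Proof.* Condition on the seed and all samples. Fix $v$, and list the calls preceding it in an order compatible with $\prec$, followed by $v$. By transitivity, $x_i$ is determined by the history $(U^\top x_j,Uh_j)_{j<i}$.

Let $E_i=\operatorname{span}\{x_j,Uh_j:j<i\}$. Let $g_i$ be the normalized component of $x_i$ orthogonal to $E_i$, or zero if there is none. Replacing $U$ by $OU$, where $O$ is orthogonal and fixes $E_i$ pointwise, leaves the history unchanged. By successive conditioning, the law of $U$ given the history is invariant under these maps. Averaging over them gives $\mathbb E\|U^\top g_i\|^2\le k/(m-2n)$.

The nonzero $g_i$ are orthonormal. Let $B$ be the matrix with these columns and put $\vartheta=\|U^\top B\|_F$, so that $\mathbb E\vartheta^2\le(n+1)k/(m-2n)$. By induction, $x_v=Bc+Uh$ for some vector $c$ and some $h\in\operatorname{span}\{h_u:u\prec v\}$. Then
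$$\|U^\top x_v-h\|\le\vartheta\|c\|,\qquad \|x_v\|\ge\|(I-UU^\top)Bc\|\ge(1-\vartheta)\|c\|.$$
Markov's inequality and a union bound over $v$ finish the proof. ∎

The next fact is used only for Theorem 3. Write $\operatorname{prog}_a(y)$ for the largest $i$ with $|y_i|>a$, or $0$ if there is none.

**Fact 1** (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2). *For every $k$ there is a function $F:\mathbb R^k\to\mathbb R$ with $152$-Lipschitz gradient and $F(0)-\inf F\le12k$ such that, for all $y$:*

- *$\|\nabla F(y)\|_\infty\le23$;*
- *$\operatorname{prog}_0(\nabla F(y))\le\operatorname{prog}_{1/2}(y)+1$;*
- *if $j=\operatorname{prog}_1(y)+1\le k$, then $|\nabla_jF(y)|>1$.*

### 5.2 Proof of the Lower Bound in Theorem 1

Rescale $x$ so that $L=1$. The construction has parameters $\mu\in(0,1)$ and $\varepsilon\in(0,\infty]$. We use $\varepsilon=\infty$ for Theorem 1 and a finite $\varepsilon$ for Theorem 2.

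We choose a small $\eta>0$, then a large integer $M>n$, then a small $\delta>0$, and finally $m$. Constants $C$ depend only on $n,\mu,\varepsilon,\sigma,\Delta$.

**The tree.** A *piece* is a word of length at most $n+1$ in the letters $(S,c)$, where $S\subseteq[M]$ may be empty and $c\in[M]$. Pieces of length $n+1$ are *leaves*, and the others are *inner*. Each piece $p$ has its own block of coordinates in a space $\mathbb R^k$, with orthonormal basis $e_{p,0},\dots,e_{p,M}$.

The empty word has level $D_p=\Delta$ and anchor $a_p=0$. Given $D_p$, define
$$r_p^2=\min\{\varepsilon,2\mu D_p\},\qquad y_{p,i}=r_pe_{p,0}+\sigma e_{p,i},$$
$$w_p=\frac1M\sum_{i=1}^My_{p,i},\qquad d_{p,S}=\frac{r_p^2}{|S|r_p^2+\sigma^2}\sum_{i\in S}y_{p,i}.$$
Direct computation gives
$$\|d_{p,S}\|^2=r_p^2\varphi(|S|,r_p^2),\qquad \langle y_{p,i},d_{p,S}\rangle=\begin{cases}r_p^2,&i\in S,\\ r_p^2\varphi(|S|,r_p^2),&i\notin S.\end{cases} \tag{10}$$
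The child $p'=p(S,c)$ has
$$a_{p'}=a_p+d_{p,S},\qquad D_{p'}=D_p-\tfrac12r_p^2\varphi(|S|,r_p^2). \tag{11}$$
One may think of $d_{p,S}$ as the SGD step made from the samples in $S$. The tree has separate subtrees for every such step.

The blocks are orthogonal, so $\|a_p\|^2=2(\Delta-D_p)$. Also $D_p\ge(1-\mu)^{n+1}\Delta$, so $1/C\le r_p\le C$. Since $\|w_p\|^2=r_p^2+\sigma^2/M$, we may take $M$ so large that $(1-\eta)\|w_p\|\le r_p$.

**The objective.** Put
$$\alpha=\frac{\eta^2}{(n+2)^2},\qquad \beta=\frac\alpha{2n}\big(1-\varphi(n,2\Delta)\big),\qquad \omega(x)=\sqrt{1+\|x\|^2}.$$
A word $p$ with letters $(S_j,c_j)$ has cost
$$\lambda_p=\alpha\sum_j\big(1+\min\{|S_j|,n+1\}\big)\le\eta^2.$$
These costs break ties, as do the offsets in the classical construction of Nemirovsky & Yudin (1983). With $U$ as in Lemma 2, let
$$q_p(x)=\Delta+\tfrac12\|x\|^2-\langle x,Uz_p\rangle+\lambda_p\omega(x).$$
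The centers $z_p$ are defined as follows.

- For an inner piece, $z_p=a_p+(1-\eta)w_p$. Then $q_p\ge D_p-r_p^2/2>0$.
- For a leaf, $z_p=a_p+t_pe_{p,0}$, where $t_p\ge0$ is chosen so that $\min q_p=0$. This is possible by continuity, because the minimum is at least $D_p>0$ at $t_p=0$ and tends to $-\infty$ as $t_p$ grows.

The centers do not depend on $U$, and $q_p\ge0$ implies $\|z_p\|\le C$.

Given offsets $\theta_p\in[0,\beta/4]$, define
$$f=\min_p\,(q_p+\theta_p).$$
All offsets are zero for Theorem 1. Let $p(x)$ be the first minimizing piece in a fixed order, and set $\nabla f(x)=\nabla q_{p(x)}(x)$. Since $\nabla^2q_p\preceq(1+\eta^2)I$, inequality (2) holds with constant $1+\eta^2$.

**The oracle.** Draw $\zeta$ uniformly from $[M]$ and, with $p=p(x)$, return
$$G(x;\zeta)=\nabla f(x)-(1-\eta)U(y_{p,\zeta}-w_p). \tag{12}$$
The noise has mean zero and norm at most $\sigma$. Lemma 2 applies with $h=z_p+(1-\eta)(y_{p,\zeta}-w_p)$. For an inner piece, this is $h=a_p+(1-\eta)y_{p,\zeta}$.

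**Lemma 3.** *Let $\eta$ be small and $M$ large, and let $p$ be any minimizing piece at $x$.*

*(a) If $p$ is inner, then $q_p(x)\ge D_p-C\eta$ and $\|\nabla q_p(x)\|^2\ge r_p^2-C\eta$.*

*(b) If $\varepsilon=\infty$, then $\|\nabla q_p(x)\|^2\ge2\mu(1-C\eta)q_p(x)$.*

*Proof.* For a leaf, (b) holds because $q_p$ is $1$-strongly convex with minimum zero.

Let $p$ be inner. The $M$ children $p([M],c)$ share the anchor $a_p+\varphi(M,r_p^2)w_p$. Their centers differ from this anchor by mutually orthogonal vectors of norm at most $C$. So the mean of their centers is within $C/\sqrt M\le\eta^2$ of $a_p+w_p$. Averaging the inequalities $q_p+\theta_p\le q_{p'}+\theta_{p'}$ over these children gives
$$\langle x,Uw_p\rangle\le3\eta\,\omega(x).$$

Put $t=\|x-Uz_p\|$. Then $\omega(x)\le C+t$ and
$$t\|w_p\|\ge\langle Uz_p-x,Uw_p\rangle\ge(1-\eta)\|w_p\|^2-3\eta(C+t).$$
Hence $t\ge r_p-C\eta$. Part (a) follows, because $\|\nabla q_p(x)\|\ge t-\eta^2$ and
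$$q_p(x)=D_p+\tfrac12\big(t^2-(1-\eta)^2\|w_p\|^2\big)+\lambda_p\omega(x).$$
If $\varepsilon=\infty$, then $2\mu D_p=r_p^2$, and the same identity gives
$$2\mu q_p(x)\le\mu t^2+(1-\mu)r_p^2+C\eta(1+t)\le(1+C\eta)t^2.$$
The last step uses $t\ge r_p-C\eta\ge r_p/2$. This proves (b). ∎

**The pieces that an algorithm can reach.** Write $p_v=p(x_v)$. For a node $v$ and a piece $p$, let
$$K_v(p)=\{\zeta_u:u\prec v,\ p_u=p\}.$$
We say that $p$ is *visited* before $v$ if $K_v(p)\ne\emptyset$. We define the pieces *available* at $v$ recursively. The empty word is available, and $p(S,c)$ is available if $p$ is available and visited and $S\subseteq K_v(p)$.

A piece available at $u$ is available at every $v\succ u$. An available piece is inner, because its proper prefixes were visited by distinct calls. Its anchor lies in
$$Y_v=\operatorname{span}\{y_{p_u,\zeta_u}:u\prec v\}.$$

**Lemma 4.** *If $\delta$ is small and (9) holds, then $p_v$ is available at $v$ for every $v\in V\cup\{o\}$.*

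*Proof.* We use induction along $\prec$. By the induction hypothesis, every piece visited before $v$ is available at $v$, and $h_u\in Y_v$ for all $u\prec v$. By (9), $U^\top x_v/\omega(x_v)$ is within $\delta$ of some $\xi\in Y_v$.

Define the score of a piece $p$ as $\langle\xi,z_p\rangle-\lambda_p$. Up to a term common to all pieces, $-(q_p(x_v)+\theta_p)/\omega(x_v)$ is within $C\delta+\beta/4$ of this score. Choose $\delta$ so that $C\delta<\beta/4$. It is then enough to show that the score of every unavailable piece is exceeded by at least $\beta$ by that of another piece.

Let $\tilde p$ be unavailable. Let $p$ be its longest available prefix, $(S,c)$ the next letter, and $K=K_v(p)$. No word beginning with $p(S,c)$ is visited, so $\xi$ vanishes on all their blocks. The score of $\tilde p$ is therefore at most
$$\langle\xi,a_p\rangle-\lambda_p-\alpha+H(S),\qquad H(S):=\langle\xi,d_{p,S}\rangle-\alpha\min\{|S|,n+1\}. \tag{13}$$

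If $K=\emptyset$, then $\xi$ also vanishes on the block of $p$. The score of $p$ then exceeds (13) by at least $\alpha\ge\beta$.

Otherwise $S\not\subseteq K$. Since $M>n$, every set $S'$ has an unvisited child $p(S',c')$. Its score is exactly (13) with $S'$ in place of $S$. So it suffices to find $S'$ with $H(S')\ge H(S)+\beta$.

Write the component of $\xi$ in the block of $p$ as $r_p^{-2}\sum_{i\in K}\gamma_iy_{p,i}$, and put $\gamma(A)=\sum_{i\in A}\gamma_i$. By (10), for every $S'$,
$$\langle\xi,d_{p,S'}\rangle=\gamma(K)-\big(1-\varphi(|S'|,r_p^2)\big)\,\gamma(K\setminus S').$$
Recall that $|K|\le n$. There are three cases.

1. If $\gamma(K\setminus S)\le\alpha/2$, take $S'=S\cap K$. The inner product falls by at most $\alpha/2$, and the cost falls by at least $\alpha$.
2. If $\gamma(K\setminus S)>\alpha/2$ and $|S|>n$, take $S'=K$. The inner product rises, and the cost falls by at least $\alpha$.
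3. If $\gamma(K\setminus S)>\alpha/2$ and $|S|\le n$, some $i\in K\setminus S$ has $\gamma_i\ge\alpha/(2n)$. Exchange an element of $S\setminus K$ for $i$. The cost is unchanged, and the inner product rises by at least $(1-\varphi(n,2\Delta))\alpha/(2n)=\beta$. ∎

**Lemma 5.** *With probability at least $1-\delta-n^2/M$, the piece $p_o$ is inner and its level is obtained from $\Delta$ by applying (11) along a sequence of sizes in $\mathcal B(\mathcal G)$.*

*Proof.* With this probability, (9) holds and the $n$ samples are distinct. By Lemma 4, the piece $p_o=(S_1,c_1)\cdots(S_l,c_l)$ is available at $o$. Let $A_j$ be the set of calls whose samples lie in $S_j$, so that $|A_j|=|S_j|$.

Take $u\in A_j$. Since the samples are distinct, $p_u$ is the prefix of $p_o$ of length $j-1$. By Lemma 4 this prefix is available at $u$. Hence every call in $A_1\cup\dots\cup A_{j-1}$ precedes $u$. The nonempty sets $A_j$ thus form a batch chain, and the empty ones do not change the level. ∎

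**Completion of the proof.** Take $\varepsilon=\infty$ and zero offsets. Then $f(0)=\Delta$ and $f^*=0$, and the level recursion (11) is $\Psi_{|S|}$. Let $D^*$ be the value of (3). Lemmas 3(a) and 5 give
$$\mathbb Ef(\hat x)\ge(1-\delta-n^2/M)(D^*-C\eta).$$
The instance has upper smoothness constant $1+\eta^2$ and, by Lemma 3(b), P-L constant $\mu(1-C\eta)$.

To meet prescribed constants $(L,\mu)$, carry out the construction for $(L_0,\mu_0)$ with $\mu<\mu_0<L_0<L$. It satisfies both assumptions when $\eta$ is small. Let $\eta$, $1/M$ and $\delta$ tend to zero, and then let $(L_0,\mu_0)\to(L,\mu)$. Since (3) is continuous in these constants, the theorem follows. ∎

### 5.3 Proof of the Lower Bound in Theorem 2

Normalize $L=1$ and fix $\varepsilon<\varepsilon^*$. By (7), $\Delta-\varepsilon W(\varepsilon)/2>\varepsilon/2$. Choose $\mu<1$ with $2\mu(\Delta-\varepsilon W(\varepsilon)/2)\ge\varepsilon$, and use the construction above.

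A step of (11) with $|S|=b$ lowers the level by at most $\varepsilon\varphi(b,\varepsilon)/2$. On the event of Lemma 5 we therefore have $D_{p_o}\ge\Delta-\varepsilon W(\varepsilon)/2$, and so $r_{p_o}^2=\varepsilon$. Lemma 3(a) gives
$$\|\nabla f(\hat x)\|^2\ge\varepsilon-C\eta. \tag{14}$$

It remains to remove the kinks. Draw the offsets independently and uniformly from $[0,\beta/4]$. Condition on $U$, the seed and the samples. The run then depends on the offsets only through the list $(p_u)_{u\in V}$. If $P$ is the number of pieces, all queries and the output thus lie in a set of at most $(n+1)P^n$ points that does not depend on the offsets.

At a fixed point, two given values $q_p+\theta_p$ are within $\tau$ of each other with probability at most $8\tau/\beta$. So for small $\tau$, with probability at least $1-\delta$, the smallest value is more than $\tau$ below all others at every query and at the output.

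Let $Z_p$ be independent variables with a smooth density supported in $[0,1]$. Define
$$\Phi(t)=\mathbb E\min_p(t_p+\tau Z_p),\qquad \tilde f(x)=\Phi\big((q_p(x)+\theta_p)_p\big).$$
The function $\Phi$ is smooth and concave, its Hessian is bounded, and its gradient lies in the probability simplex. Hence $\tilde f$ is smooth and $\nabla^2\tilde f\preceq(1+\eta^2)I$. Its Hessian is bounded, because $\Phi$ commutes with adding a common constant and the differences $\nabla q_p-\nabla q_{p'}$ are bounded. Also $\tilde f(0)-\inf\tilde f\le\Delta+\beta/4+\tau$.

Give $\tilde f$ the same noise as in (12). Wherever the smallest value is separated by more than $\tau$, we have $\nabla\tilde f=\nabla f$. The two runs therefore agree on the event above, and (14) holds for $\tilde f$ with probability at least $1-2\delta-n^2/M$.

Finally, start from slightly smaller values of $L$ and $\Delta$ and pass to the limit as before. The number $\varepsilon^*$ is continuous in both, which completes the proof. ∎

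### 5.4 Proof of Theorem 3

The inequality $\varepsilon_{\rm Lip}\le\varepsilon^*$ follows from Theorem 2.

**Lower bound.** We use the instance of Arjevani et al. (2023), with the soft projection of Carmon et al. (2020), and bound the progress on it by batch chains. Put
$$t=t_n,\quad W=W(\varepsilon^*),\quad s=\sigma^2/\varepsilon^*,\quad k=(\lfloor2W\rfloor+1)t.$$
By (7), $k\le4tL\Delta/\varepsilon^*$. Let $Q=230\sqrt k$, $a(x)=(1+\|x\|^2/Q^2)^{-1/2}$ and $\chi(x)=a(x)x$. With $F$ from Fact 1, define
$$f_0(x)=F(y)+\|x\|^2/10,\qquad y=U^\top\chi(x).$$
The Jacobian $J=a(I-\chi\chi^\top/Q^2)$ of $\chi$ has norm at most $a$ and is $O(1/Q)$-Lipschitz. Also $\|\nabla F\|\le Q/10$. So $\nabla f_0$ is $\ell$-Lipschitz for an absolute constant $\ell\ge152$, and $f_0(0)-\inf f_0\le12k$.

If $\operatorname{prog}_1(y)<k$, then $\|\nabla f_0(x)\|\ge1/2$. Indeed, for $\|x\|\le Q/2$, the component along column $\operatorname{prog}_1(y)+1$ of $U$ has magnitude at least $0.9a-1/(5a)>1/2$. For $\|x\|>Q/2$, the norm is at least $(1-2/\sqrt5)Q/10>1/2$.

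Let $\zeta$ be Bernoulli with mean $\pi=1/(1+s)$, and say that a call is *lucky* if $\zeta=1$. Obtain $h$ from $\nabla F(y)$ by multiplying coordinate $\operatorname{prog}_{1/2}(y)+1$, if it exists, by $\zeta/\pi$. The oracle returns $JUh+x/5$. It is unbiased and has variance at most $23^2s$.

Apply Lemma 2 with $\delta<1/(4Q)$. By induction on the event (9), $\operatorname{prog}_{1/2}(y_v)$ is at most the size of the largest totally ordered set of lucky calls preceding $v$.

There are at most $n^2$ intervals $\{w:u\preceq w\preceq v\}$. An interval with at most $1/\pi$ calls contains $t$ lucky calls with probability at most $1/t!$. So with probability at least $3/4$, no such interval does.

On this event, suppose that there are $jt$ totally ordered lucky calls. Cut them into $j$ consecutive groups of size $t$. The intervals spanned by the groups form a batch chain, and each has more than $s$ calls. Thus $W\ge j/2$. It follows that no $k$ lucky calls are totally ordered, so $\|\nabla f_0(\hat x)\|\ge1/2$ with probability at least $1/2$.

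Now rescale to
$$f(x)=\frac{\ell A^2}L f_0\Big(\frac{Lx}{\ell A}\Big),\qquad A^2=\frac{\varepsilon^*}{48\ell t}.$$
The gradient is $L$-Lipschitz, the initial gap is at most $\Delta$, and the variance is at most $23^2sA^2\le\sigma^2$. The risk is at least $A^2/8$.

**Sharpness.** Fix an integer $H\ge2$ and take $L=\Delta=1$ and $\sigma^2=H$. Let the pattern be the complete tree of height $H$ with $B=H^2+4$ children per internal node, in which each call is preceded by the calls below it.

In any batch chain, all batches after the first lie on a single path to the root. Hence $W(\varepsilon)\le1+H\varepsilon/\sigma^2=1+\varepsilon$, and (7) gives $\varepsilon^*>1/2$.

Now let the leaves query $0$, and let every other node query the average of $x_u-G(x_u;\zeta_u)$ over its children. Let $X_j$ be a query at height $j$, with mean $m_j$ and variance $v_j$. The children are independent and $x-\nabla f(x)$ is $2$-Lipschitz, so $v_{j+1}\le(4v_j+\sigma^2)/B$. Thus $v_j\le1/H$ for all $j$.

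Since $m_{j+1}=m_j-\mathbb E\nabla f(X_j)$ and $\|\mathbb E\nabla f(X_j)-\nabla f(m_j)\|^2\le v_j$, inequality (2) gives
$$f(m_{j+1})\le f(m_j)-\tfrac12\|\nabla f(m_j)\|^2+\tfrac1{2H}.$$
The average of $\|\nabla f(m_j)\|^2$ over $j<H$ is therefore at most $3/H$. Returning a query from a uniformly random height $j<H$ has risk at most $8/H$. Finally, $\log n=\Theta(H\log H)$, so $t_n=\Theta(H)$ and $\varepsilon_{\rm Lip}\le C\varepsilon^*/t_n$. ∎
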